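# Hierarchical generalized gamma hazards in large samples: the posterior without latent variables and a cube-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a hierarchical mixture hazard model is known conditionally on two layers of latent variables. We determine its large-sample limit given the data alone. We treat the Dykstra–Laud kernel, generalized gamma measures with indices $\sigma,\sigma_0\in(0,1)$, and uncensored data from smooth hazards with positive derivative and polynomial growth. We assume a lower bound on the base density, and that either $\sigma\sigma_0\le1/3$ or the increments of the true hazards dominate the base measure.

Let $N$ be the total sample size and $m=(N/\log N)^{1/3}$. Suppose each group size is asymptotically proportional to $N$, asymptotically proportional to $m$, or $o(m)$. Then the root measure diverges like $m^{1-\sigma}$, with a deterministic profile that we identify. The hazards of the three kinds of group converge, respectively, to the truth, to a different function that solves a boundary value problem, and to infinity. For two groups, consistency in probability holds if and only if $\min(n_1,n_2)/m\to\infty$. This corrects an earlier claim of consistency for unrestricted sample sizes.

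*Keywords:* Bayesian nonparametrics, completely random measures, hazard rate mixtures, hierarchical processes, partial exchangeability, posterior inconsistency.

*AMS Classification:* 62G20; 62N02; 60G57.

## 1 Introduction

Hierarchical priors are used in survival analysis so that a small sample may borrow information from larger ones. Camerlenghi, Lijoi and Prünster [3] model the hazard rates of $d$ groups as

$$\tilde h_\ell(t)=\int k(t;y)\,\tilde\mu_\ell(\mathrm dy),\qquad \ell=1,\dots,d.$$

The $\tilde\mu_\ell$ are conditionally independent completely random measures (CRMs). Their common base measure $\tilde\mu_0$, the *root*, is itself a CRM.

The main result of that paper, [3, Theorem 7], describes the posterior given the data and the latent dishes and tables of a restaurant franchise. The law of these latent variables involves sums over nested partitions and is explored by simulation. The theorem therefore leaves open where the posterior lies, and what one group passes on to another.

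Here we integrate the latent variables out, in the large-sample limit. We use the specification adopted in [3] for asymptotics and computation: the Dykstra–Laud kernel, with generalized gamma measures of index $\sigma$ in the groups and $\sigma_0$ at the root. For group sizes $n_1,\dots,n_d$, put

$$N=n_1+\dots+n_d,\qquad m=(N/\log N)^{1/3}.$$

Under assumptions (A1)–(A4) of Section 2, our main result, Theorem 3, gives the limit of the whole vector $(\tilde\mu_0,\dots,\tilde\mu_d)$ when every group is of one of three kinds.

- A group with $n_\ell/N\to w_\ell>0$ is estimated consistently.
- If $n_\ell/m\to\kappa_\ell\in(0,\infty)$, the hazard converges to a wrong limit. It is determined by a system of equations that has exactly one solution.
- If $n_\ell/m\to0$, the hazard diverges with an explicit asymptotic equivalent, and the survival function collapses to zero.

The mechanism is as follows. The hazards of the large groups become staircases with about $m$ steps of height about $1/m$. Each step carries a root jump of order $m^{-\sigma}$, so the root has mass of order $m^{1-\sigma}$. A group of size $n$ then inherits a hazard of order $(m/n)^{1-\sigma}$.

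For two groups this gives a necessary and sufficient condition for consistency. It also shows that [3, Corollary 1], which does not restrict the relative growth of the samples, is false as stated. For any fixed $d$ and arbitrary sample sizes, we prove under the same assumptions that $n_\ell/m\to\infty$ suffices and that the exponent $1/3$ is sharp. Our results are first-order limits in probability. They use, and do not replace, the finite-sample representation in [3].

In the exchangeable case, posterior representations are due to [11, 17, 14], and [13] reduces the latent structure for monotone hazards. Catalano and Del Sole [6] remove the tables from normalized hierarchical CRMs. Consistency of mixture hazards with exchangeable data is studied in [10, 7], and for hierarchical competing risks in [8]. The rate $1/m$ is known as an upper bound on posterior contraction for monotone densities and intensities [20, 9]; see [19] for subordinator priors. For hierarchical Dirichlet mixtures, [18] studies recovery of a true base measure, and [5] gives rates that depend on the relative sample sizes. We know of no earlier limit theorem for the root of the present model, nor of a sharp condition on its sample sizes.

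Section 2 fixes the model. Section 3 deals with consistency, Section 4 with the posterior characterization, and Section 5 with examples. Proofs are in the Supplementary Material.

## 2 Hierarchical mixture hazard rates

Fix $d\ge1$, $c_0>0$ and $\sigma,\sigma_0\in(0,1)$, and put $\alpha=\sigma\sigma_0$. Let $P_0$ be a probability measure on $(0,\infty)$. The prior is

$$\tilde\mu_\ell\mid\tilde\mu_0\overset{\rm iid}\sim{\rm CRM}\big(\rho(s)\,\mathrm ds\,\tilde\mu_0(\mathrm dy)\big),\qquad \tilde\mu_0\sim{\rm CRM}\big(\rho_0(s)\,\mathrm ds\,c_0P_0(\mathrm dy)\big).\tag{1}$$

Here $\rho(s)=e^{-s}s^{-1-\sigma}/\Gamma(1-\sigma)$, with Laplace exponent $\psi(u)=\{(1+u)^\sigma-1\}/\sigma$. The functions $\rho_0,\psi_0$ are defined likewise with $\sigma_0$.

The hazards are $\tilde h_\ell(t)=\tilde\mu_\ell(0,t]$, with survival functions $\tilde S_\ell$ and densities $\tilde f_\ell$. A constant factor in the kernel can be absorbed in the unit of time. For uncensored data $\boldsymbol X=(X_{\ell i})$, set

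$$K_\ell(y)=\sum_{i\le n_\ell}(X_{\ell i}-y)_+.$$

The latent variables allocate each observation to an atom of $\tilde\mu_\ell$, its *dish*, and to one of the Poisson jumps located there, its *table*. Let $n_{\ell j}$ and $i_{\ell j}$ count the observations and the occupied tables of group $\ell$ at the dish $y_j$. Gamma laws are indexed by shape and rate.

**Theorem 1** ([3, Theorem 7], for the prior (1)). *Given $\boldsymbol X$ and the latent variables, the $\tilde\mu_\ell$ are jointly distributed as*

$$\mu_\ell^*+\sum_j\frac{G_{\ell j}}{1+K_\ell(y_j)}\,\delta_{y_j}.\tag{2}$$

*The $G_{\ell j}\sim{\rm Ga}(n_{\ell j}-\sigma i_{\ell j},1)$ are independent of each other and of the $\mu_\ell^*$, and vanish if $n_{\ell j}=0$. Given a random measure $\mu_0^*$, the $\mu^*_\ell$ are independent CRMs with intensities $e^{-sK_\ell(y)}\rho(s)\,\mathrm ds\,\mu_0^*(\mathrm dy)$. With $\Psi=\sum_\ell\psi(K_\ell)$, the measure $\mu_0^*$ is a CRM with intensity $e^{-s\Psi(y)}\rho_0(s)\,\mathrm ds\,c_0P_0(\mathrm dy)$, plus independent ${\rm Ga}(\sum_\ell i_{\ell j}-\sigma_0,\,1+\Psi(y_j))$ jumps at the dishes.*

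Given $\boldsymbol X$ and $\tilde\mu_0$, the groups are independent, and (2) holds with $\tilde\mu_0$ in place of $\mu_0^*$. This is the single-sample calculation of James [14], that is, the multivariate Mecke formula [16, Theorem 4.4] for the intensity $\rho(s)\,\mathrm ds\,\tilde\mu_0(\mathrm dy)$.

From now on the observations are independent, and those of group $\ell$ have true hazard $h_\ell$, survival function $S_\ell$ and density $f_\ell$. We set $h_\ell(0)=0$. The assumptions are as follows, for some constant $C$.

- **(A1)** $P_0$ has a density that is at least $C^{-1}(y\wedge1)^Ce^{-Cy}$.
- **(A2)** On $(0,\infty)$, each $h_\ell$ is positive, non-decreasing, right-continuous and at most $C(1+t)^C$.
- **(A3)** Either $\alpha\le1/3$, or $P_0(s,t]\le C\{h_\ell(t)-h_\ell(s)\}$ for all $\ell$ and $0\le s<t$.
- **(A4)** Each $h_\ell$ has a continuous and strictly positive derivative on $(0,\infty)$.

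The choice $\sigma=\sigma_0=1/4$ used in [3] satisfies (A3). Weibull laws with shapes $b_\ell>1$ satisfy all four assumptions, for every $\sigma$ and $\sigma_0$, when $P_0$ is a gamma law with shape at least $\max_\ell b_\ell-1$.

Limits are taken along deterministic sequences of sample sizes with $N\to\infty$. We write $\mathbf P$ for the joint law of the data and of one draw from the posterior given $\boldsymbol X$. The symbols $\to_P$, $O_P$ and $o_P$ refer to $\mathbf P$. Thus $\tilde h_\ell(t)\to_Pg$ means that the posterior mass of every neighborhood of $g$ tends to one in probability.

## 3 Posterior consistency

The other groups affect group $\ell$ only through the root. The following criterion asks that the root be neither too large nor too small a posteriori.

**Proposition 1.** *Assume (A2), and let $\tilde\mu_0$ in (1) have any prior on finite measures. Suppose $n_\ell\to\infty$ and, for all $0\le a<b<\infty$,*

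$$\tilde\mu_0(a,b]=o_P(n_\ell^{1-\sigma}),\qquad \{\log\tilde\mu_0(a,b]\}_-=o_P(n_\ell).$$

*Then $\tilde h_\ell(t)\to_Ph_\ell(t)$ at every continuity point $t>0$ of $h_\ell$, and $\|\tilde f_\ell-f_\ell\|_1\to_P0$.*

**Theorem 2.** *Assume (A1)–(A3), with the prior (1) and arbitrary sample sizes. Let $t>0$.*

(i) *One has $\tilde\mu_0(0,t]=O_P(m^{1-\sigma})$. The conclusion of Proposition 1 holds for every group with $n_\ell/m\to\infty$.*

(ii) *If (A4) also holds, then $\log\tilde\mu_0(0,t]/\log N\to_P(1-\sigma)/3$. Moreover, $\tilde S_\ell(t)\to_P0$ for every group with $n_\ell\le N^{1/3-\delta}$ for some $\delta>0$.*

*Remark 1.* Proposition 1 also provides a remedy for (ii). Replace the base measure of the groups by $P_0+\tilde\mu_0/\tilde\mu_0(0,\infty)$, which adds a fixed component to the normalized root of [2]. Under (A1), both conditions of the proposition then hold deterministically. So, under (A1) and (A2), every group with $n_\ell\to\infty$ is consistent, whatever the other sample sizes.

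## 4 A posterior characterization

### 4.1 The jumps of the large groups

Suppose $n_\ell/N\to w_\ell\ge0$ for every $\ell$, and let $\mathcal L=\{\ell:w_\ell>0\}$. Under (A2) and (A4), define

$$\lambda=\Big\{\frac1{4(1-\alpha)}\sum_{\ell\in\mathcal L}w_\ell\frac{S_\ell\,(h_\ell')^2}{h_\ell}\Big\}^{1/3},\qquad \zeta_\ell=\frac{h_\ell'}{\lambda}\quad(\ell\in\mathcal L).\tag{3}$$

The function $\lambda$ is integrable. This follows from Hölder's inequality and the identity $(Sh'^2/h)^{1/3}=S^{1/6}\{2S^{1/4}(\sqrt h)'\}^{2/3}$, since $S_\ell$ decays at least exponentially.

Write $\tilde\mu_0=\sum_jJ_j\delta_{y_j}$ and $\tilde\mu_\ell=\sum_js_{\ell j}\delta_{y_j}$, where $j$ now runs over all atoms of the root.

**Proposition 2.** *Assume (A1)–(A4) and $n_\ell/N\to w_\ell$ for every $\ell$. There is a set of atoms $\mathcal J$, determined by $N$ and $(\tilde\mu_\ell)_{\ell\in\mathcal L}$, such that:*

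(a) *$m^{-1}\sum_{j\in\mathcal J}\delta_{(y_j,\,(ms_{\ell j})_{\ell\in\mathcal L})}\to_P\lambda(y)\,\mathrm dy\,\delta_{\zeta(y)}$, weakly as finite measures;*

(b) *$\sum_{j\notin\mathcal J,\,y_j\le t}J_j=o_P(m^{1-\sigma})$ for every $t>0$;*

(c) *$\#\{j\in\mathcal J:J_j\le m^{-\sigma-\delta}\}=o_P(m)$ for every $\delta>0$.*

### 4.2 The limit of the posterior

Let $p_x$ be the positive stable density with Laplace transform $\exp(-xu^\sigma/\sigma)$. By scaling,

$$p_x(s)=x\,s^{-1-\sigma}W(xs^{-\sigma}),$$

where $W(\sigma\,\cdot)$ is the Mittag-Leffler density. The function $W$ is continuous and positive on $[0,\infty)$ and decays faster than any exponential. It satisfies $\int_0^\infty x^rW(\sigma x)\,\mathrm dx=\Gamma(1+r)/\Gamma(1+\sigma r)$ for $r>-1$; see [22]. For $\theta\ge0$, put

$$q_y(x)=x^{|\mathcal L|-1-\sigma_0}\prod_{\ell\in\mathcal L}W\big(x\zeta_\ell(y)^{-\sigma}\big),\qquad v(y,\theta)=\lambda(y)\,\frac{\int_0^\infty xe^{-\theta x}q_y(x)\,\mathrm dx}{\int_0^\infty e^{-\theta x}q_y(x)\,\mathrm dx}.$$

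Suppose now that the groups outside $\mathcal L$ form two classes, either of which may be empty:

$$n_\ell/m\to\kappa_\ell\in(0,\infty)\quad(\ell\in\mathcal C),\qquad n_\ell/m\to0\quad(\ell\in\mathcal S).\tag{4}$$

Consider the following system for strictly positive $C^1$ functions $(g_\ell,u_\ell)_{\ell\in\mathcal C}$ on $(0,\infty)$:

$$g_\ell'(y)=u_\ell(y)^{\sigma-1}v\big(y,\theta(y)\big),\qquad u_\ell(y)=\kappa_\ell\int_y^\infty S_\ell\Big(1-\frac{h_\ell}{g_\ell}\Big),\qquad \lim_{y\downarrow0}g_\ell(y)u_\ell(y)=0.\tag{5}$$

Here $\theta=\sigma^{-1}\sum_{\ell\in\mathcal C}u_\ell^\sigma$, so that $\theta=0$ if $\mathcal C$ is empty.

**Theorem 3.** *Assume (A1)–(A4), that $n_\ell/N\to w_\ell>0$ for $\ell\in\mathcal L$, and that (4) holds for the other groups. Then (5) has exactly one solution. With $v^*(y)=v(y,\theta(y))$, the following hold for every $t>0$.*

(i) *The root satisfies*
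$$m^{\sigma-1}\tilde\mu_0(0,t]\to_P\int_0^tv^*(y)\,\mathrm dy\in(0,\infty).$$

(ii) *If $\ell\in\mathcal L$, then $\tilde h_\ell(t)\to_Ph_\ell(t)$.*

(iii) *If $\ell\in\mathcal C$, then $\tilde h_\ell(t)\to_Pg_\ell(t)$. Moreover $\int_0^\infty S_\ell(g_\ell-h_\ell)>0$, so $g_\ell\ne h_\ell$.*

(iv) *If $\ell\in\mathcal S$, then $\tilde S_\ell(t)\to_P0$ and*
$$\tilde h_\ell(t)=\{1+o_P(1)\}\;m^{1-\sigma}\int_0^t\frac{v^*(y)}{\{1+K_\ell(y)\}^{1-\sigma}}\,\mathrm dy .$$

The groups in $\mathcal C$ make up a vanishing fraction of the data, yet they change the leading term of the root through $\theta$. Those in $\mathcal S$ do not.

**Corollary 1.** *Let $d=2$ and assume (A1)–(A4). The posterior of $(\tilde f_1,\tilde f_2)$ is consistent in probability, either weakly or in $L^1$, if and only if*

$$\frac{\min(n_1,n_2)}{(N/\log N)^{1/3}}\to\infty.$$

*Remark 2.* Theorem 3 excludes groups with $m\ll n_\ell\ll N$. When such groups are present, Theorem 2 and Proposition 2 still apply, but we do not identify the exact profile of the root.

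## 5 Illustrations

*Example 1 (One large group).* Let $\mathcal L=\{1\}$ and $\mathcal C=\emptyset$. The moments of $W$ give

$$v^*=\frac{\Gamma(1-\alpha)}{\Gamma(\sigma-\alpha)}\Big\{\frac{S_1(h_1')^2}{4(1-\alpha)h_1}\Big\}^{(1-\sigma)/3}(h_1')^\sigma .$$

A new group has $n_\ell=0$, so its hazard is asymptotic to $m^{1-\sigma}\int_0^tv^*$. The predictive law of its first lifetime converges to the point mass at zero.

*Example 2 (Identical populations).* Take any $\sigma,\sigma_0\in(0,1)$, a standard exponential $P_0$, $h_1(t)=h_2(t)=2t$, and $n_2=\lfloor n_1^{1/4}\rfloor$. Analyzed alone, the second sample gives a consistent posterior, by Theorem 2(i) with $d=1$. Analyzed together with the first, it gives $\tilde S_2(t)\to_P0$ for all $t>0$.

The hypotheses of [3, Corollary 1] hold here. Indeed, $P_0(0,t)/t\to1$ as $t\downarrow0$, the hazards increase from zero, and the prior mean of the cumulative hazard is at most $c_0t$. That corollary therefore needs a condition on the sample sizes. The gap is in the proof of [3, Theorem 2]. It uses martingale convergence and the tower property under the true law, whereas they are valid under the prior predictive law.

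## A Supplementary material

The constants $c,C>0$ may change from line to line. "With high probability" means with $\mathbf P$-probability tending to one.

### A.1 Preliminaries

**The prior.** Given $J_j=J$, the $s_{\ell j}$ are independent with density $e^{J/\sigma-s}p_J(s)$. By the marking theorem, the points $(y_j,J_j,s_j)$ form a Poisson process; compare [6, Theorem 2.3].

Let $\mathcal G$ be a non-empty set of groups. Given $(\tilde\mu_\ell)_{\ell\in\mathcal G}$, the $J_j$ are independent, with densities proportional to

$$J^{|\mathcal G|-1-\sigma_0}\,e^{(|\mathcal G|/\sigma-1)J}\prod_{\ell\in\mathcal G}W(Js_{\ell j}^{-\sigma}).\tag{6}$$

Put $s_*=\min_{\ell\in\mathcal G}s_{\ell j}$ and substitute $J=s_*^\sigma x$. Since $W$ is bounded, is bounded below on $[0,1]$, and decays faster than exponentially,

$$\mathbb E[J_j^r\mid(\tilde\mu_\ell)_{\ell\in\mathcal G}]\le C_{r,R}\,s_*^{\sigma r}\qquad\text{if }s_*\le R,\ r>0.\tag{7}$$

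For $\mathcal G=\{1,\dots,d\}$ this also holds a posteriori, because the likelihood does not involve $\tilde\mu_0$.

The same substitution shows that the points $(y_j,s_j)$ have intensity $\nu=c_0P_0(\mathrm dy)\varrho(s)\,\mathrm ds$, where

$$\varrho(s)\ge c\,(\min_\ell s_\ell)^{\sigma d-\alpha}\prod_{\ell=1}^d e^{-s_\ell}s_\ell^{-1-\sigma}.\tag{8}$$

It also shows that each coordinate has Lévy density at most $Cs^{-1-\alpha}$ on $(0,1]$.

Let $|s_j|=\max_{\ell\in\mathcal G}s_{\ell j}$. For $\varepsilon\in(0,1]$ and $\delta\ge0$, define

$$M_\varepsilon=\sum_j\min\{1,(m|s_j|/\varepsilon)^\sigma\},\qquad M'_\varepsilon=\#\{j:m|s_j|\ge\varepsilon,\ J_j\le m^{-\sigma-\delta}\}.$$

As $\sigma>\alpha$, we have $\mathbb EM_\varepsilon\le C_\varepsilon m^\alpha$. The bound $\mathbb P(s_{\ell j}\ge\varepsilon/m\mid J_j)\le CJ_j\psi(m/\varepsilon)$ gives $\mathbb EM_\varepsilon'\le C_\varepsilon m^{\alpha-\delta(1-\sigma_0)}$. The exponential formula for Poisson processes, with $e^{ax}-1\le xe^a$ for $x\in[0,1]$, then yields

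$$\mathbb E\,m^{(1-\alpha)M_\varepsilon+\delta(1-\sigma_0)M_\varepsilon'}\le e^{C_\varepsilon m}.\tag{9}$$

**The posterior given the root.** For fixed $t\ge0$, the ratio $\{1+K_\ell(t)\}/(1+n_\ell)$ and its inverse are $O_P(1)$. Given $(\boldsymbol X,\tilde\mu_0)$, the masses $\mu_\ell^*\{y_j\}$ in (2) are independent, with

$$\text{mean }J_j\{1+K_\ell(y_j)\}^{\sigma-1},\qquad\text{variance }(1-\sigma)J_j\{1+K_\ell(y_j)\}^{\sigma-2}.\tag{10}$$

Also, $\sum_jG_{\ell j}$ is stochastically at most ${\rm Ga}(n_\ell,1)$. Hence

$$0\le\tilde h_\ell(t)-\mu_\ell^*(0,t]=O_P(1),\qquad \mu_\ell^*(0,t]=\{1+o_P(1)\}\int_{(0,t]}(1+K_\ell)^{\sigma-1}\mathrm d\tilde\mu_0.\tag{11}$$

The second relation holds, by Chebyshev's inequality, provided $\tilde\mu_0(0,t]\to_P\infty$.

**The likelihood.** For a hazard $g$ and a set $A$, let

$$\phi_\ell(x;g,A)=1_A(x)\log\frac{g(x)}{h_\ell(x)}-\int_{A\cap(0,x]}(g-h_\ell).$$

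This is the log-likelihood ratio of the hazard equal to $g$ on $A$ and to $h_\ell$ elsewhere. Under $f_\ell$, therefore,

$$\mathbb Ee^{\phi_\ell}\le1,\qquad -\mathbb E\phi_\ell=\int_AS_\ell\{g-h_\ell-h_\ell\log(g/h_\ell)\}.\tag{12}$$

Let $\Pi$ denote the prior, and let $Z$ be the prior mean of the likelihood ratio of the whole sample.

### A.2 A lower bound for the marginal likelihood

We shall compare prior probabilities with $Z$, as is usual in posterior asymptotics [12, 4]. The optimal spacing of the steps comes from the classical calculation of high-resolution quantization, which goes back to [1].

**Lemma 1.** *Under (A1)–(A3), $-\log Z\le Cm\log N$ with high probability. If also (A4) holds and $n_\ell/N\to w_\ell$ for every $\ell$, then*

$$-\log Z\le\Big\{\frac{1-\alpha}2\int_0^\infty\lambda+o_P(1)\Big\}\,m\log N.$$

*Proof.* We prove the second statement. The first follows from the same construction with $B=1$, $\eta=1/2$ and no inner cells, all cells being treated as lying to the left of $a$.

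Fix $B\ge1$, then $0<a<b<\infty$, then a sufficiently small $\eta>0$.

*Step 1: the small jumps.* The measure $\nu_1=\min(1,m\max_\ell s_\ell)\,\nu$ has total mass $O(m^\alpha)$. Realize the prior as the superposition of independent Poisson processes with intensities $\nu_1$ and $\nu-\nu_1$. Let $r_\ell\le\tilde\mu_\ell$ be the measures generated by the second process.

Put $e_\ell(t)=\eta\{\sqrt{h_\ell(t)}/m+1/m^2\}$. We claim that, with prior probability at least $e^{-C_\eta m}$,

$$r_\ell(s,t]\le\eta\{h_\ell(t)-h_\ell(s)\}+e_\ell(t)\qquad\text{for all }\ell\text{ and }0\le s<t.\tag{13}$$

Let $\bar m=\lceil m\rceil$, and cut $(0,\infty)$ into consecutive intervals $Q_i$ with $P_0(Q_i)=(2i-1)/\bar m^2$, for $i\le\bar m$. The variable $\sum_\ell\tilde\mu_\ell(Q)$ has Laplace exponent $c_0P_0(Q)\psi_0(d\,\psi(\cdot))$. After division by $P_0(Q)^{1/\alpha}$, it converges to a positive $\alpha$-stable law as $P_0(Q)\to0$.

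By independence, for any $\eta'>0$, the inequalities $r_\ell(Q_i)\le\eta'P_0(Q_i)^{1/\alpha}$ all hold with probability at least $c(\eta')^{\bar m}$. If $\alpha\le1/3$, they give $r_\ell(0,\infty)\le8\eta'/m^2$. For any $\alpha$ they give

$$r_\ell(s,t]\le\eta'\{P_0(s,t]+4P_0(0,t]^{1/2}/m+2/m^2\}.$$

Either alternative in (A3) thus implies (13) for small $\eta'$.

*Step 2: a grid.* Choose an integer $T=O(\log N)$ that exceeds all observations with high probability. Choose $\beta$ such that $\sum_k\sqrt{h_\ell(k+1)}\,(1+k)^{-\beta}<\infty$ for all $\ell$.

Cut $[a,b]$ into $\lfloor m\int_a^b\lambda\rfloor$ *inner* cells of equal $\lambda$-mass. Start with the grid formed by their endpoints, $0$ and $T$.

In $(0,a)\cup(b,T)$, mark the integers. Within each $[k,k+1]$, also mark the points where some $\sqrt{h_\ell}$ crosses a multiple of $B(1+k)^\beta/m$. Add the marked points to the grid one at a time, skipping any within $N^{-2}$ of the current grid. This creates at most $Cm/B+C\log N$ *outer* cells.

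Denote all the cells, in order, by $(t_{i-1},t_i]$. Let $E$ be the closed $N^{-2}$-neighborhood of the grid. Define a point $c_i$ and intervals $A_i,O_i$ as follows.

| Cell | $c_i$ | $A_i-t_{i-1}$ | $O_i$ |
|---|---|---|---|
| left of $a$ | $t_i-N^{-2}$ | $(N^{-2}/2,\,N^{-2})$ | $N^{-2}[2i,2i+1]$ |
| inner | midpoint | $(0,\,\eta/m)$ | $[\eta/m,\,2\eta/m]$ |
| right of $b$ | $t_i-N^{-2}$ | $(N^{-2}/2,\,N^{-2})$ | $2\eta/m+N^{-2}[2i,2i+1]$ |

Set $H_{\ell i}=\sup_{0\le s<c_i}\{h_\ell(s)-r_\ell(0,s]\}$, which is non-decreasing in $i$. Let $\mathcal B$ be the event that:

- (13) holds;
- the first process has exactly one point located in each $A_i$, and no others;
- for all $\ell$ and $i$, the $\ell$th coordinates of its first $i$ points have sum in $H_{\ell i}+O_i$.

On inner cells, (13) gives $0\le H_{\ell i}-h_\ell(c_i)+r_\ell(0,c_i)\le e_\ell(c_i)$. For small $\eta$, the required jumps therefore lie in $[c/m,C/m]$. By (8) and (A1), integrating $\nu_1$ over one such point, given the earlier ones, contributes at least

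$$c\,(\eta/m)^{d+1}m^{d+\alpha}=c_\eta m^{\alpha-1}.$$

On outer cells the required jumps are at least $N^{-2}$, and their total is bounded by a power of $\log N$. Each contributes at least $N^{-C}$, with $C$ independent of $B,a,b,\eta$, apart from the exponential factors in (8). The product of those factors is $e^{-o(m)}$. Consequently

$$-\log\Pi(\mathcal B)\le\Big\{\frac{1-\alpha}3\int_a^b\lambda+\frac CB+o(1)\Big\}\,m\log N.\tag{14}$$

*Step 3: the fit on $\mathcal B$.* Let $t\notin E$ lie in the $i$th cell, and suppose this cell is outer. By (13),

$$h_\ell(t)\le H_{\ell i}+r_\ell(0,t]\le h_\ell(c_i-)+e_\ell(t).$$

There is no marked point in $[t,c_i)$. Hence

$$0\le\tilde h_\ell(t)^{1/2}-h_\ell(t)^{1/2}\le2B(1+t)^\beta/m.\tag{15}$$

On an inner cell, $\tilde h_\ell=h_\ell(c_i)+O(\eta/m)$ off $A_i$, and $\tilde h_\ell-h_\ell=O(1/m)$ on $A_i$. These constants depend on $a,b$.

Put $A=(0,T]\setminus E$. The $f_\ell$ are bounded and $E$ has length $O(m/N^2)$, so all observations lie in $A$ with high probability. On that event the log-likelihood ratio is at least $\sum_{\ell,i}\phi_\ell(X_{\ell i};\tilde h_\ell,A)-o(1)$, uniformly on $\mathcal B$. Jensen's inequality gives

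$$\log Z\ge\log\Pi(\mathcal B)+\sum_{\ell,i}\int\phi_\ell(X_{\ell i};\tilde h_\ell,A)\,\mathrm d\Pi(\cdot\mid\mathcal B)-o(1).$$

The bounds on the fit imply $\mathbb E\phi_\ell^2=O(m^{-2})$, uniformly on $\mathcal B$. So the sum has variance $O(N/m^2)=O(m\log N)$, and its fluctuations are negligible.

For its mean we use (12). On outer cells the integrand is at most $2S_\ell(\tilde h_\ell^{1/2}-h_\ell^{1/2})^2$. On inner cells it is $\{1+o(1)\}S_\ell(\tilde h_\ell-h_\ell)^2/(2h_\ell)$, and the cell lengths are $\{1+o(1)\}/(m\lambda)$. By (3) and (15), minus the mean is at most $m\log N$ times

$$\frac{1-\alpha}6\int_a^b\lambda+C_{a,b}\,\eta+8B^2\sum_\ell\int_{[a,b]^c}S_\ell(t)(1+t)^{2\beta}\,\mathrm dt+o(1).$$

Add (14). Let $\eta\downarrow0$, then $[a,b]\uparrow(0,\infty)$, then $B\to\infty$. □

### A.3 Proofs of Section 3

#### A.3.1 Proof of Proposition 1

We derive two score inequalities for any limit point, in the spirit of Jewell's argument for maximum likelihood [15]. We drop the index $\ell$.

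By (10) and (11), $\tilde h(t)=O_P(1)$ for each $t$. Along a subsequence, $\tilde\mu$ thus converges in law for the vague topology on $[0,\infty)$. Let $g$ be the distribution function of the limit, which may be random.

By (2) and (10),

$$\int_0^t\#\{i:X_i\ge x\}\,\tilde h(x)\,\mathrm dx\le\int_{(0,t]}K\,\mathrm d\tilde\mu\le\sum_jG_j+o_P(n)\le n+o_P(n).$$

Hence $\int_0^\infty fg/h=\int_0^\infty Sg\le1$ almost surely.

Next fix $\eta,\delta,R>0$ and a compact interval $I\subset(0,\infty)$ of positive length. Put

$$V(y)=\sum_{X_i\ge y}\frac1{\tilde h(X_i)+\eta}-K(y).$$

Since $\log(1+s/x)\ge s/(x+s)$, adding a jump $s\le\eta$ at $y$ multiplies the likelihood by at least $e^{sV(y)}$. Consider the event

$$F=\{\tilde\mu_0(I)\ge e^{-\eta\delta n/4},\ \ \tilde\mu(I)\le R,\ \ \inf_IV\ge\delta n\}.$$

Count the Poisson jumps $(s,y)\in[\eta/2,\eta]\times I$ whose removal leaves a configuration in $F$. There are at most $2(R+\eta)/\eta$ of them. By the Mecke formula [16, Theorem 4.1], applied given $(\boldsymbol X,\tilde\mu_0)$, their expected number under $\mathbf P$ is at least

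$$\mathbf P(F)\,e^{\eta\delta n/4}\int_{\eta/2}^\eta\rho(s)\,\mathrm ds.$$

Therefore $\mathbf P(F)\to0$.

The function $1/(\tilde h+\eta)$ is bounded and monotone. The Glivenko–Cantelli theorem and integration by parts give $V(y)/n-\int_y^\infty\{f/(\tilde h+\eta)-S\}\to_P0$, uniformly in $y$. Letting $\eta,\delta,R,I$ range over countable families, we obtain that almost surely

$$\int_y^\infty\frac f{g+\eta}\le\int_y^\infty S\qquad\text{for all }y\ge0,\ \eta>0.$$

Integrate against $\mathrm dh(y)$ on $[0,\infty)$, with mass $h(0+)$ at zero, and let $\eta\downarrow0$. This gives $\int fh/g\le\int Sh=1$.

Thus $\int f\,(g/h+h/g)\le2$, which forces $g=h$ almost everywhere. Convergence at continuity points follows from monotonicity. Convergence of the densities in $L^1$ follows from Scheffé's lemma. □

#### A.3.2 Proof of Theorem 2(i)

Likelihood ratios have expectation at most one. By Lemma 1 and Markov's inequality, any deterministic sequence of sets of prior probability at most $e^{-C'm\log N}$, with $C'$ large, has vanishing $\mathbf P$-probability.

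Passing to subsequences, assume that group 1 is the largest. Apply (9) with $\mathcal G=\{1\}$, $\varepsilon=1$ and $\delta=0$ to get $M_1=O_P(m)$.

Theorem 1 and the inequality $1+\psi(u)\ge(1+u)^\sigma$ give

$$\mathbb E[\tilde h_1(t)\mid\boldsymbol X]\le c_0+\frac{2N}{1+K_1(t)}=O_P(1).$$

Since $x^\sigma\le\min(1,x^\sigma)+x$,

$$\sum_{y_j\le t}s_{1j}^\sigma\le m^{-\sigma}\{M_1+m\tilde h_1(t)\}=O_P(m^{1-\sigma}).$$

Now (7), with $r=1$ and $r=1/\sigma$, yields

$$\tilde\mu_0(0,t]=O_P(m^{1-\sigma}),\qquad\sum_{y_j\le t}J_j^{1/\sigma}=O_P(1).\tag{16}$$

For an interval $I$ of positive length and large $N$,

$$\Pi\{\tilde\mu_0(I)\le N^{-1/\sigma_0}\}\le\exp\{1-c_0P_0(I)\psi_0(N^{1/\sigma_0})\}\le e^{-cN}.$$

Hence $\tilde\mu_0(I)>N^{-1/\sigma_0}$ with high probability. Proposition 1 therefore applies whenever $n_\ell/m\to\infty$. □

Part (ii) is proved in A.4.2.

### A.4 Proofs of Section 4

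#### A.4.1 Proof of Proposition 2

Take $\mathcal G=\mathcal L$ in (9). Fix $\delta>0$, $\varepsilon\in(0,1]$ and $0<a<b<\infty$. By Theorem 2(i) and monotonicity, $\tilde h_\ell\to_Ph_\ell$ uniformly on $[a,b]$ for $\ell\in\mathcal L$. Define

$$\mathcal E_1=m^2\sum_{\ell\in\mathcal L}w_\ell\int_a^b\frac{S_\ell}{2h_\ell}(\tilde h_\ell-h_\ell)^2,\qquad \mathcal E=\mathcal E_1+\frac{(1-\alpha)M_\varepsilon+\delta(1-\sigma_0)M'_\varepsilon}{3m}.$$

*Step 1: an upper bound for $\mathcal E$.* Consider the functions $\phi_\ell(\cdot\,;g,(a,b])$, with $g$ non-decreasing and $h_\ell/2\le g\le2h_\ell$ on $[a,b]$. They are uniformly bounded. Their $L^2(f_\ell)$ norm is at most $C\|g-h_\ell\|$, where $\|\cdot\|$ is the norm of $L^2(a,b)$. Their bracketing entropy at scale $x$ is $O(1/x)$, by [21, Theorem 2.7.5].

By the maximal inequality [21, Lemma 3.4.2], the expected supremum of the centered sum over $\|g-h_\ell\|\le x$ is at most $C\sqrt{n_\ell x}$, for $x\ge n_\ell^{-1/3}$. Apply Markov's inequality on the shells $x=2^kn_\ell^{-1/3}$. For every $\eta>0$, the centered sum is then at most $\eta n_\ell\|g-h_\ell\|^2+O_P(N^{1/3})$, uniformly in $g$.

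Now fix $\eta\in(0,1)$. Let $\mathcal U$ be a sufficiently small uniform neighborhood of $(h_\ell)_{\ell\in\mathcal L}$ on $[a,b]$. Expanding (12) gives, uniformly on $\mathcal U$,

$$\sum_{\ell\in\mathcal L}\sum_i\phi_\ell(X_{\ell i};\tilde h_\ell,(a,b])\le-(1-\eta)\,\mathcal E_1\,m\log N+O_P(N^{1/3}).$$

The remaining factor of the likelihood ratio has expectation at most one. Also $(1-\eta)(\log N)/3\le\log m$ for large $N$. Markov's inequality and (9) give

$$\Pi(\mathcal U\cap\{\mathcal E>x\}\mid\boldsymbol X)\le Z^{-1}\exp\{-(1-\eta)\,x\,m\log N+O_P(N^{1/3})\}.$$

Since $N^{1/3}=o(m\log N)$ and $\eta$ is arbitrary, Lemma 1 implies

$$\mathcal E\le\frac{1-\alpha}2\int_0^\infty\lambda+o_P(1).\tag{17}$$

*Step 2: a matching lower bound.* Write $\omega$ for any quantity that tends to zero in probability when first $N\to\infty$, then $\varepsilon\downarrow0$, then $[a,b]\uparrow(0,\infty)$. By (17), $M_\varepsilon\le Cm$ with high probability, with $C$ independent of $\varepsilon,a,b$.

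The atoms in $(a,b)$ with $m|s_j|\ge\varepsilon$ cut this interval into at most $M_\varepsilon+1$ open cells. The atoms inside the cells satisfy $\sum|s_j|\le\varepsilon M_\varepsilon/m\le C\varepsilon$.

Call a cell of length $\Delta$ *good* if its atoms satisfy $\sum|s_j|\le\sqrt\varepsilon\,\Delta$. Let $D$ be the number of good cells. The other cells have total length at most $C\sqrt\varepsilon$. For small $\varepsilon$, uniform consistency and (A4) force the largest length of a good cell to tend to zero.

On a good cell with midpoint $y$, put $\tau=m\lambda(y)\Delta$, and let $\xi_\ell$ be the average of $\tilde h_\ell-h_\ell$. Under the uniform law on the cell, $h_\ell$ has standard deviation $\{1+o(1)\}h_\ell'(y)\Delta/\sqrt{12}$. That of $\tilde h_\ell$ is at most $\sqrt\varepsilon\,\Delta$. So

$$\int_{\rm cell}(\tilde h_\ell-h_\ell)^2\ge\Delta\xi_\ell^2+(1-\omega)\,h_\ell'(y)^2\Delta^3/12 .$$

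Using (3) and $1/m=\lambda(y)\Delta/\tau$, we get

$$\mathcal E\ge(1-\omega)\sum_{\rm good}\Delta\Big\{(1-\alpha)\lambda(y)\Big(\frac{\tau^2}6+\frac1{3\tau}\Big)+\sum_{\ell\in\mathcal L}\frac{w_\ell S_\ell(y)}{2h_\ell(y)}(m\xi_\ell)^2\Big\}+\frac{(1-\alpha)(M_\varepsilon-D)+\delta(1-\sigma_0)M_\varepsilon'}{3m}.$$

We have $\sum_{\rm good}\lambda(y)\Delta=\int_0^\infty\lambda-\omega$ and $M_\varepsilon-D\ge-1$. Moreover,

$$\lambda(y)\Delta\Big(\frac{\tau^2}6+\frac1{3\tau}-\frac12\Big)=\frac{(\tau-1)^2(\tau+2)}{6m}\ge\frac{(\tau-1)^2}{3m}.$$

Comparison with (17) shows that each of the following is $\omega$:

$$\frac1m\sum_{\rm good}(\tau-1)^2,\qquad\sum_{\rm good}\Delta\frac{S_\ell(y)}{h_\ell(y)}(m\xi_\ell)^2,\qquad\frac{M_\varepsilon-D}m,\qquad\frac{M'_\varepsilon}m.\tag{18}$$

Since $M_\varepsilon'$ increases as $\varepsilon$ decreases, $M_\varepsilon'=o_P(m)$ for every fixed $\varepsilon$ and $\delta$.

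*Step 3: the set $\mathcal J$.* Choose deterministic sequences $\varepsilon_N\to0$, $a_N\to0$ and $b_N\to\infty$ along which the finitely many $\omega$ terms above, and the largest length of a good cell, are $o_P(1)$. Set

$$\mathcal J=\{j:a_N<y_j<b_N,\ m|s_j|\ge\varepsilon_N\}.$$

By (18) and the Cauchy–Schwarz inequality, $m^{-1}\sum_{\rm good}\delta_y$ is within $o_P(1)$, in total variation, of $\sum_{\rm good}\lambda(y)\Delta\,\delta_y$. The latter converges weakly to $\lambda(y)\,\mathrm dy$. All but $o_P(m)$ cells are good, and $M_{\varepsilon_N}-|\mathcal J|=o_P(m)$.

On a fixed compact interval, all but $o_P(m)$ cells are good with $\tau=1+o(1)$ and $m\xi_\ell=o(1)$. On such a cell, $\tilde h_\ell=h_\ell(y)+o(1/m)$. The jump between two adjacent cells of this kind is therefore $\{\zeta_\ell(y)+o(1)\}/m$. This proves (a). Part (c) follows from (a) and $M_\varepsilon'=o_P(m)$.

Finally, $\sum_{j\notin\mathcal J}\min\{1,(m|s_j|)^\sigma\}\le M_{\varepsilon_N}-|\mathcal J|=o_P(m)$. In particular, only $o_P(m)$ atoms outside $\mathcal J$ have $m|s_j|>1$. Apply Hölder's inequality to these, using $\sum_{y_j\le t}|s_j|=O_P(1)$. This gives $\sum_{j\notin\mathcal J,\,y_j\le t}|s_j|^\sigma=o_P(m^{1-\sigma})$, and (b) follows from (7). □

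#### A.4.2 Proof of Theorem 2(ii)

Pass to a subsequence on which the ratios $n_\ell/N$ converge. By Proposition 2(a) and (c), for every $\delta'>0$ we have $\tilde\mu_0(0,t]\ge c\,m^{1-\sigma-\delta'}$ with high probability. Together with (16), this proves the first claim.

If $n_\ell\le N^{1/3-\delta}$, then (11) gives $\tilde h_\ell(t/2)\to_P\infty$. Hence $\tilde S_\ell(t)\le\exp\{-t\,\tilde h_\ell(t/2)/2\}\to_P0$. □

#### A.4.3 Proof of Theorem 3

Part (ii) is contained in Theorem 2(i). For the rest, we describe the atoms that no observation from $\mathcal C$ uses under two different conditionings, and equate the answers.

Enlarge $\mathbf P$ by the latent variables of the groups outside $\mathcal L$. The two conditionings are the following.

**(I)** Given the data and all the measures, the dishes are independent. Observation $(\ell,i)$ chooses $y_j\le X_{\ell i}$ with probability $s_{\ell j}/\tilde h_\ell(X_{\ell i})$.

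**(II)** Given the data, $(\tilde\mu_\ell)_{\ell\in\mathcal L}$ and the dishes, the marks $(J_j,(s_{\ell j})_{\ell\notin\mathcal L})$ are independent over $j$, because the augmented likelihood factorizes over atoms. The density of a mark is proportional to (6), with $\mathcal G=\mathcal L$, times

$$\prod_{\ell\notin\mathcal L}s_\ell^{\,n_{\ell j}}\,e^{J/\sigma-\{1+K_\ell(y_j)\}s_\ell}\,p_J(s_\ell).$$

Put $x_j=m^\sigma J_j$ and $z_j=(ms_{\ell j})_{\ell\in\mathcal C}$. Define

$$\pi_y(\mathrm dx,\mathrm dz)=q_y(x)\prod_{\ell\in\mathcal C}p_x(z_\ell)\,\mathrm dx\,\mathrm dz.$$

The measure $e^{-u\cdot z}\pi_y$ is finite exactly when all $u_\ell\ge0$. In that case, let $\pi_y^u$ be its normalization. With $\theta=\sum_\ell u_\ell^\sigma/\sigma$ and $0^{\sigma-1}=\infty$,

$$\lambda(y)\int x\,\mathrm d\pi_y^u=v(y,\theta),\qquad\lambda(y)\int z_\ell\,\mathrm d\pi_y^u=u_\ell^{\sigma-1}v(y,\theta).\tag{19}$$

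Uniformly in $y$, we have $K_\ell(y)/m\to_Pk_\ell(y)=\kappa_\ell\int_y^\infty S_\ell$ for $\ell\in\mathcal C$, and $K_\ell(y)/m\to_P0$ for $\ell\in\mathcal S$.

Consider an atom with $n_{\ell j}=0$ for all $\ell\notin\mathcal L$, and with $ms_{\ell j}=\zeta_\ell(y_j)+o(1)$ for $\ell\in\mathcal L$. By dominated convergence,

$$\text{the law of }(x_j,z_j)\text{ under (II) is }\pi_{y_j}^{k(y_j)}+o(1)\text{ in total variation},\tag{20}$$

uniformly for $y_j$ in compact subsets of $(0,\infty)$.

*Step 1: lower bounds and tightness.* Under (II), a positive count $n_{\ell j}$ multiplies the marginal density of $J_j$ by a moment of a subordinator at time $J_j$. This factor is non-decreasing, so it makes $J_j$ stochastically larger.

By Proposition 2(a), (20) and independence, at least $cm$ atoms in $[t/2,t]$ have $x_j\ge1$, with high probability. Hence $\tilde\mu_0(0,t]\ge c(t)m^{1-\sigma}$ with high probability. For $\ell\in\mathcal C$, (11) and (16) then show that $\tilde h_\ell(t)$ and $1/\tilde h_\ell(t)$ are $O_P(1)$.

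Let $\Lambda_N=m^{-1}\sum_{j\in\mathcal J}\delta_{(y_j,x_j,z_j)}$. Let $\Lambda_N^\circ$ be the same sum over the atoms with $n_{\ell j}=0$ for all $\ell\in\mathcal C$. Both are tight as random finite measures on $(0,\infty)\times[0,\infty)^{1+|\mathcal C|}$. Indeed, the $y$-marginal of $\Lambda_N$ converges, and its first moments over $\{y\le t\}$ are $O_P(1)$.

Take a subsequence along which $(\Lambda_N,\Lambda_N^\circ,(\tilde\mu_\ell)_{\ell\in\mathcal C})$ converges in law, with the vague topology on $[0,\infty)$ for the $\tilde\mu_\ell$. Denote the limit by $(\Lambda,\Lambda^\circ,(\mathrm dg_\ell))$. Each $g_\ell$ is strictly positive on $(0,\infty)$.

Define $u_\ell$ by the second equation in (5). The Glivenko–Cantelli argument of A.3.1 gives, jointly with this convergence and locally uniformly on $(0,\infty)$,

$$\frac{U_\ell(y)}m\to u_\ell(y),\qquad\text{where }\ U_\ell(y)=K_\ell(y)-\sum_{X_{\ell i}\ge y}\frac1{\tilde h_\ell(X_{\ell i})}.$$

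*Step 2: identification of $\Lambda$.* Under (I), the probability that no observation from $\mathcal C$ chooses atom $j$ is

$$\prod_{\ell\in\mathcal C}\prod_{X_{\ell i}\ge y_j}\Big(1-\frac{s_{\ell j}}{\tilde h_\ell(X_{\ell i})}\Big)=\exp\Big\{-\sum_{\ell\in\mathcal C}z_{\ell j}\frac{(K_\ell-U_\ell)(y_j)}m+o_P(1)\Big\},$$

uniformly for $(y_j,z_j)$ in compact sets. Changing one of the $O(m)$ dishes changes $\int\varphi\,\mathrm d\Lambda_N^\circ$ by at most $2\|\varphi\|_\infty/m$. By the Efron–Stein inequality, its conditional variance is $O(1/m)$. Therefore

$$\Lambda^\circ=e^{-z\cdot\{k(y)-u(y)\}}\Lambda.$$

Under (II), the atoms that enter $\Lambda_N^\circ$ are known and have independent marks. Only $o(m)$ of them are used by groups in $\mathcal S$. By (20), Proposition 2(a) and Chebyshev's inequality, the conditional law of $(x,z)$ given $y$ under $\Lambda^\circ$ is $\pi_y^{k(y)}$.

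Combining the two descriptions gives $\Lambda=\gamma(\mathrm dy)\,e^{-z\cdot u(y)}\pi_y(\mathrm dx,\mathrm dz)$ for some measure $\gamma$. The $y$-marginal of $\Lambda$ is $\lambda(y)\,\mathrm dy$, which is finite and has a positive density. So $u\ge0$ almost everywhere, hence everywhere by continuity, and

$$\Lambda=\lambda(y)\,\mathrm dy\;\pi_y^{u(y)}(\mathrm dx,\mathrm dz).$$

Write $v^*(y)=v(y,\theta(y))$, which at this stage may be random. It is positive and continuous. By (19) and Fatou's lemma,

$$\mathrm dg_\ell\ge u_\ell^{\sigma-1}v^*\,\mathrm dy.\tag{21}$$

By (16), $m^{-1}\sum_{y_j\le t}x_j^{1/\sigma}=O_P(1)$, which gives uniform integrability in $x$. With Proposition 2(b), we obtain, jointly in law,

$$m^{\sigma-1}\tilde\mu_0(0,t]\to\int_0^tv^*<\infty.\tag{22}$$

*Step 3: $u_\ell$ is strictly positive.* Suppose $u_\ell(y_0)=0$ for some $y_0>0$. The left derivative of $u_\ell$ at $y_0$ is then non-positive, so $g_\ell(y_0-)\ge h_\ell(y_0)$.

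As $u_\ell$ is locally Lipschitz, $u_\ell(y)\le C(y-y_0)$ just to the right of $y_0$. There, (21) and (A4) give

$$g_\ell(y)\ge h_\ell(y_0)+c(y-y_0)^\sigma>h_\ell(y).$$

So $u_\ell$ is strictly decreasing just to the right of $y_0$. This contradicts $u_\ell\ge0$.

*Step 4: equality in (21).* Fix $\ell\in\mathcal C$ and drop the index. Use (2) given $\boldsymbol X$, $\tilde\mu_0$ and the measures of the groups in $\mathcal L$. Let $\bar G_j$ be $G_j$ minus its mean given the latent variables. Then $G_j-n_j\le\bar G_j$ and $\mathbb E\sum_j\bar G_j^2\le n$.

Let $E$ be any set of atoms determined by the measures. Under (I), $\sum_{j\in E}n_j$ has mean $\int_E(K-U)\,\mathrm d\tilde\mu$ and variance at most $n$. Together with (2), this gives

$$\int_EU\,\mathrm d\tilde\mu\le K(0)\,\mu^*(E)+\sum_{j\in E}\bar G_j+O_P(\sqrt m).\tag{23}$$

Let $I\subset(0,\infty)$ be a compact interval. By Step 3, $\inf_IU/m$ is bounded away from zero in probability.

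First let $E$ consist of the atoms in $I$ outside $\mathcal J$. This set is fixed by the conditioning, so $\sum_E\bar G_j=O_P(\sqrt m)$. Also $\mu^*(E)=o_P(1)$, by (10) and Proposition 2(b). Thus $\tilde\mu(E)=o_P(1)$.

Next let $E$ consist of the atoms in $I$ with $ms_j>R$, so that $|E|=O_P(m/R)$. The Cauchy–Schwarz inequality gives $\sum_E\bar G_j=O_P(mR^{-1/2})$. To bound $\mu^*(E)$, split each $\mu^*\{y_j\}$ into its mean and a centered part.

- By (10), (16) and Hölder's inequality, the means sum to at most $O_P(m^{\sigma-1})\,|E|^{1-\sigma}=O_P(R^{\sigma-1})$.
- The squares of the centered parts sum over $I$ to $O_P(1/m)$. The centered parts thus contribute $O_P(R^{-1/2})$.

These bounds are uniform in $R$. By (23), $\tilde\mu(E)$ vanishes in probability as $N\to\infty$ and then $R\to\infty$.

The remaining mass of $\tilde\mu$ in $I$ is $\int z_\ell1\{y\in I,\,z_\ell\le R\}\,\mathrm d\Lambda_N$, which passes to the limit. So (21) is an equality on $(0,\infty)$, and $g,u$ are $C^1$.

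*Step 5: the boundary condition.* For $y\le\delta$,

$$U(y)\ge U(\delta)-\sum_{y\le X_i<\delta}1/\tilde h(X_i).$$

Integrating gives $\int_{(0,\delta]}U\,\mathrm d\tilde\mu\ge\tilde h(\delta)U(\delta)-\#\{i:X_i<\delta\}$. Apply (23) to the atoms in $(0,\delta]$ and divide by $m$. By (11) and (22), in the limit,

$$g(\delta)u(\delta)\le\kappa\{1-S(\delta)\}+k(0)\,k(\delta)^{\sigma-1}\int_0^\delta v^*.$$

The right side tends to zero with $\delta$. Every subsequential limit therefore solves (5) almost surely. In particular, a solution exists.

*Step 6: uniqueness.* Let $x_0=\min\{1/\theta,\ \min_\ell\zeta_\ell(y)^\sigma\}$. In the definition of $v$, the denominator is at least $cx_0^{|\mathcal L|-\sigma_0}$ and the numerator is at most $Cx_0^{|\mathcal L|+1-\sigma_0}$. Hence $\theta\,v(y,\theta)\le C\lambda(y)$.

Any solution of (5) satisfies

$$(g_\ell u_\ell)'=u_\ell^\sigma\,v(y,\theta)-\kappa_\ell S_\ell\,(g_\ell-h_\ell).\tag{24}$$

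The first term on the right is at most $C\lambda$, which is integrable. Since $g_\ell u_\ell\ge0$ vanishes at $0+$, it follows that $\int_0^\infty S_\ell g_\ell<\infty$.

Let $(g,u)$ and $(\hat g,\hat u)$ be two solutions, possibly equal. As $g_\ell$ is increasing,

$$g_\ell(y)\hat u_\ell(y)\le\kappa_\ell\int_y^\infty S_\ell g_\ell\longrightarrow0\qquad(y\to\infty).\tag{25}$$

Put $\Phi=\sum_\ell(g_\ell-\hat g_\ell)(u_\ell-\hat u_\ell)$. Then $\Phi(\infty)=0$ by (25). Also $\limsup_{y\downarrow0}\Phi\le0$, because $\Phi\le\sum_\ell(g_\ell u_\ell+\hat g_\ell\hat u_\ell)$.

By (19), $g'(y)$ is the gradient at $u(y)$ of the concave function $u\mapsto-\lambda(y)\log\int e^{-u\cdot z}\,\mathrm d\pi_y$. Thus $(g'-\hat g')\cdot(u-\hat u)\le0$, and

$$\Phi'\le-\sum_{\ell\in\mathcal C}\kappa_\ell f_\ell\,\frac{(g_\ell-\hat g_\ell)^2}{g_\ell\hat g_\ell}\le0 .$$

So $\Phi\equiv0$, which forces $g=\hat g$ and then $u=\hat u$.

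*Step 7: conclusion.* All subsequential limits equal the same deterministic solution. This proves (i) and the convergence in (iii). Integrating (24) and using (25) gives

$$\kappa_\ell\int_0^\infty S_\ell(g_\ell-h_\ell)=\int_0^\infty u_\ell^\sigma v^*>0.$$

For (iv), note that the convergence in (i) is uniform on $[0,t]$, by monotonicity. The function $y\mapsto[\{1+K_\ell(y)\}/\{1+K_\ell(0)\}]^{\sigma-1}$ is monotone on $[0,t]$, with values between $1$ and $O_P(1)$. By integration by parts, we may therefore replace $\mathrm d\tilde\mu_0$ by $m^{1-\sigma}v^*\,\mathrm dy$ in (11), with relative error $o_P(1)$.

The resulting integral is of order $\{m/(1+n_\ell)\}^{1-\sigma}\to\infty$, so it absorbs the $O_P(1)$ term in (11). Finally $\tilde S_\ell(t)\to_P0$, as in A.4.2. □

#### A.4.4 Proof of Corollary 1

Sufficiency is Theorem 2(i). If the condition fails, then along a subsequence one group has $n_\ell/m\to\kappa\in[0,\infty)$, while the size of the other is asymptotic to $N$. By Theorem 3, $\tilde S_\ell(t)$ converges to $0$ or to $\exp(-\int_0^tg_\ell)$. In both cases the limit differs from $S_\ell(t)$ for some $t>0$. As $S_\ell$ is continuous, weak consistency fails. □

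## References

[1] Bennett, W.R. (1948) Spectra of quantized signals. *Bell System Tech. J.* **27**, 446–472.

[2] Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019) Distribution theory for hierarchical processes. *Ann. Statist.* **47**, 67–92.

[3] Camerlenghi, F., Lijoi, A. and Prünster, I. (2021) Survival analysis via hierarchically dependent mixture hazards. *Ann. Statist.* **49**, 863–884. Statements and numbering refer to the authors' manuscript with Supplementary Material.

[4] Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2**, 1281–1299.

[5] Catalano, M., De Blasi, P., Lijoi, A. and Prünster, I. (2022) Posterior asymptotics for boosted hierarchical Dirichlet process mixtures. *J. Mach. Learn. Res.* **23**(80), 1–23.

[6] Catalano, M. and Del Sole, C. (2025) Hierarchical random measures without tables. arXiv:2505.02653.

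[7] De Blasi, P., Peccati, G. and Prünster, I. (2009) Asymptotics for posterior hazards. *Ann. Statist.* **37**, 1906–1945.

[8] Del Sole, C., Lijoi, A. and Prünster, I. (2026) Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

[9] Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2017) Posterior concentration rates for counting processes with Aalen multiplicative intensities. *Bayesian Anal.* **12**, 53–87.

[10] Drăghici, L. and Ramamoorthi, R.V. (2003) Consistency of Dykstra–Laud priors. *Sankhyā* **65**, 464–481.

[11] Dykstra, R. and Laud, P. (1981) A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9**, 356–367.

[12] Ghosal, S. and van der Vaart, A. (2017) *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

[13] Ho, M.-W. (2006) A Bayes method for a monotone hazard rate via S-paths. *Ann. Statist.* **34**, 820–836.

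[14] James, L.F. (2005) Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33**, 1771–1799.

[15] Jewell, N.P. (1982) Mixtures of exponential distributions. *Ann. Statist.* **10**, 479–484.

[16] Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process*. Cambridge University Press.

[17] Lo, A.Y. and Weng, C.-S. (1989) On a class of Bayesian nonparametric estimates. II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41**, 227–245.

[18] Nguyen, X. (2016) Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli* **22**, 1535–1571.

[19] Reiß, M. and Schmidt-Hieber, J. (2020) Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Ann. Statist.* **48**, 1432–1451.

[20] Salomond, J.-B. (2014) Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.* **8**, 1380–1404.

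[21] van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. Springer, New York.

[22] Zolotarev, V.M. (1986) *One-dimensional Stable Distributions*. American Mathematical Society, Providence.
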